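# DIRECTIONALLY MONOTONE LOCATION ESTIMATORS AND THEIR BREAKDOWN POINTS

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Permutation invariant, translation equivariant estimators defined on all samples in $\mathbf R^d$ are considered. Zuo (2000) proved that their breakdown points do not depend on the sample if every projection is monotone. For $d\ge2$ this hypothesis turns out to admit only the sample mean, up to an additive constant. Here the conclusion is proved under directional monotonicity, a weaker hypothesis that is compatible with the highest breakdown point, and it is strengthened in two ways. First, replacing the uncontaminated points by copies of their mean changes the estimate by at most $32\sqrt d$ times their diameter, for every sample size and every contamination. The order $\sqrt d$ is optimal. Second, coincident outliers are least favorable, so both breakdown points are determined by samples with only two distinct values. For estimators that are also scale equivariant, the exact order of the tail probability is found under a class of heavy-tailed distributions.

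*Key words and phrases.* Breakdown point, directional monotonicity, least favorable contamination, tail behavior, equivariance.

## 1. Introduction

Let $X=(x_1,\dots,x_n)$ be a sample in $\mathbf R^d$, with mean $\bar x$ and Euclidean diameter $\operatorname{diam}X$. Write $(X,Z)$ for the concatenation of two samples and $z^{[m]}$ for $m$ copies of a point $z$. Throughout, a *location estimator* is a map $T_n:(\mathbf R^d)^n\to\mathbf R^d$ that is permutation invariant and translation equivariant, the latter meaning $T_n(X+b)=T_n(X)+b$. It is *scale equivariant* if $T_n(cX)=cT_n(X)$ for all $c>0$. The subscript $n$ is usually omitted.

The replacement and addition breakdown points of Donoho and Huber (1983) are
$$\mathrm{RBP}(T,X)=\min\Big\{\frac mn:\ \sup_{X_m}\|T(X_m)\|=\infty\Big\},\qquad
\mathrm{ABP}(T,X)=\min\Big\{\frac m{n+m}:\ \sup_{Z}\|T(X,Z)\|=\infty\Big\}.$$
Here $X_m$ is obtained by altering $m$ points of $X$, and $Z$ has size $m$. In statements about the ABP, the hypotheses on $T$ are imposed at every sample size.

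Breakdown points can vary with the configuration of $X$, as Huber (1984) showed for certain M-estimators. When they do not, they are called *sample-free*. He, Jurečková, Koenker and Portnoy (1990) proved that monotone location estimators on the line have a sample-free RBP. Zuo (2000, Theorem 3.1) extended this to $\mathbf R^d$ and to the ABP, assuming monotonicity of every projection. The related tail behavior was studied further in Zuo (2003).

For $d\ge2$, however, no robust estimator satisfies Zuo's hypothesis (Theorem 2.1). The weaker *directional monotonicity* of Ghosh and Sengupta (1999) does admit robust estimators, among them the coordinatewise median and the orthomedian of Grübel (1996). To our knowledge, it has not been known whether it forces sample-free breakdown points. The earlier proof compares $T(X,Z)$ with $T(Y,Z)$ uniformly in the contamination $Z$. For a directionally monotone estimator the difference between these two values can be unbounded (Example 2.2).

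We show that one comparison survives. For every directionally monotone location estimator,
$$\|T(X,Z)-T(\bar x,\dots,\bar x,Z)\|\le32\sqrt d\,\operatorname{diam}X .$$
Hence the configuration of the uncontaminated points is irrelevant to breakdown. A refinement of this inequality, applied to the outliers, gives
$$\sup_{z_1,\dots,z_m}\|T(X,z_1,\dots,z_m)-c\|=\sup_z\|T(X,z^{[m]})-c\|,\qquad c\in\mathbf R^d .$$
Hence the outliers may always be taken to coincide.

Section 2 compares the two notions of monotonicity. Section 3 contains the main result, Theorem 3.1, and examines its sharpness. It also shows that for continuous estimators, monotonicity along $d(d+1)/2$ fixed directions already gives sample-free breakdown points. Section 4 treats tail behavior. Section 5 answers a question of Zuo (2000) about affine equivariance.

## 2. Two Notions of Monotonicity

DEFINITION 2.1. (i) $T$ is *projection monotone* if, for every unit vector $u$, the inequalities $u'x_i\le u'y_i$, $1\le i\le n$, imply $u'T(X)\le u'T(Y)$.

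(ii) $T$ is *monotone along* $u\neq0$ if
$$u'T(x_1,\dots,x_n)\le u'T(x_1+c_1u,\dots,x_n+c_nu)$$
for all samples and all $c_1,\dots,c_n\ge0$. It is *directionally monotone* if it is monotone along every $u\neq 0$.

Part (i) is Definition 2.1 of Zuo (2000). Part (ii) is the notion of Ghosh and Sengupta (1999), in the form recorded in Zuo (2000, Remark 2.1). The first implies the second, and they agree for $d=1$. Since the observations can be moved one at a time, directional monotonicity is equivalent to
$$h'\Delta_{i,h}T\ge0\quad\text{for all samples, all } i \text{ and all } h\in\mathbf R^d, \tag{2.1}$$
where $\Delta_{i,h}T$ is the change in $T$ when $h$ is added to $x_i$.

THEOREM 2.1. *For $d\ge2$, the projection monotone location estimators are exactly the maps $T(X)=\bar x+b$ with $b$ constant.*

PROOF. These maps are clearly projection monotone. Conversely, let $T$ be projection monotone. Applying the definition to $u$ and $-u$ for each $u\perp h$ shows that $\Delta_{i,h}T$ is a multiple of $h$.

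Let $f$ denote $T$ as a function of $x_i$ alone, so that $f(x)-f(y)=\lambda(x,y)(x-y)$ for $x\ne y$. Summing this identity around a nondegenerate triangle shows that $\lambda$ has the same value on its three sides. Any two segments are linked by a chain of such triangles. Thus $\Delta_{i,h}T=\lambda_ih$, where $\lambda_i$ depends only on the other observations.

For $j\ne i$ the difference operators commute, so $(\Delta_{j,g}\lambda_i)h=(\Delta_{i,h}\lambda_j)g$. Given $g\neq0$, choose $h$ linearly independent of $g$ to get $\Delta_{j,g}\lambda_i=0$. Hence each $\lambda_i$ is constant and $T(X)=\sum_i\lambda_ix_i+b$. Permutation invariance and translation equivariance give $\lambda_i=1/n$. □

REMARK 2.1. Theorem 2.1 is a close relative of the characterization of the mean by equivariance under singular affine maps; see Obenchain (1971) and Dudley (2006, Theorem 4). It shows that for $d\ge2$ every estimator covered by Theorem 3.1 of Zuo (2000) has RBP $1/n$. □

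The directionally monotone class is much larger.

EXAMPLE 2.1. Let $\tau$ be a monotone location estimator on the line, such as the median, a trimmed mean or the Hodges–Lehmann estimator. Let $\nu$ be a measure on the unit sphere with $\int ww'\,\nu(dw)=I$, and put
$$T(X)=\int\tau(w'x_1,\dots,w'x_n)\,w\,\nu(dw).$$
This is a location estimator. Adding $h$ to one observation changes the value of $\tau$ by a nonnegative multiple of $w'h$, so (2.1) holds.

Unit masses at the coordinate vectors $e_1,\dots,e_d$ give the coordinatewise estimators. We denote the coordinatewise median by $\mathrm{Med}$. The median together with the rotation invariant $\nu$ gives the orthomedian of Grübel (1996), also known as the projection median (Durocher and Kirkpatrick, 2009). □

EXAMPLE 2.2. Let $d\ge2$ and $n\ge3$, and let $W$ be a skew-symmetric matrix of operator norm one. Put $\psi(y)=Wy\ln\|y\|$ and $\psi(0)=0$. This is the classical counterexample to Korn's inequality in $L^\infty$. For $y\neq 0$ its Jacobian satisfies
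$$|h'D\psi(y)h|=|h'Wy|\,|y'h|/\|y\|^2\le\|h\|^2 .$$
Define
$$T(X)=\bar x+\frac1{2n}\sum_{j=1}^n\psi(x_j-\bar x).$$
Adding $h$ to $x_i$ moves the $j$th residual by $(\delta_{ij}-1/n)h$, and $\sum_j|\delta_{ij}-1/n|<2$. Hence (2.1) holds. Nevertheless $T(0^{[n-2]},z,-z)=0$, whereas for fixed $b$,
$$T(b^{[n-2]},z,-z)=-\frac{n-2}{n^2}\,Wb\,\ln\|z\|+O(1),\qquad\|z\|\to\infty .$$
So an arbitrarily small shift of the uncontaminated points can have an effect that is unbounded over the contamination. □

## 3. Breakdown Points of Directionally Monotone Location Estimators

**3.1 *Breakdown is determined by two-point samples.*** Fix vectors $w_0,\dots,w_d$ whose convex hull contains the origin in its interior, and put
$$M(k,m)=\sup_{z\in\mathbf R^d}\|T_{k+m}(0^{[k]},z^{[m]})\|\in[0,\infty].$$

THEOREM 3.1. *Let $T$ be a directionally monotone location estimator in $\mathbf R^d$, $d\ge1$. Let $X$ be a sample of size $k\ge1$, and let $Z$ range over samples of size $m\ge0$.*

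(i) *For every $Z$,*
$$\|T(X,Z)-T(\bar x^{[k]},Z)\|\le32\sqrt d\,\operatorname{diam}X .$$

(ii) *For every $c\in\mathbf R^d$,*
$$\sup_Z\|T(X,Z)-c\|=\sup_z\|T(X,z^{[m]})-c\| .$$
*If these suprema are infinite, then $\|T(X,(tw_j)^{[m]})\|\to\infty$ as $t\to\infty$ for some $j$. If they are finite, then for every unit vector $u$,*
$$\sup_Zu'T(X,Z)=\lim_{t\to\infty}u'T(X,(tu)^{[m]}).$$

(iii) *Both breakdown points are sample-free. At every sample of size $n$,*
$$\mathrm{RBP}=\min\Big\{\frac mn:M(n-m,m)=\infty\Big\},\qquad
\mathrm{ABP}=\min\Big\{\frac m{n+m}:M(n,m)=\infty\Big\}.$$

No continuity or measurability is assumed. The proof uses three lemmas.

Call a map $F:(\mathbf R^d)^k\to\mathbf R^d$ *admissible* if
$$0\le h'\{F(Y)-F(X)\}\le\|h\|^2 \tag{3.1}$$
whenever $Y$ is obtained from $X$ by adding the same vector $h$ to some of its points. A directionally monotone location estimator is admissible. The lower bound holds by definition. For the upper bound, add $h$ to the remaining points as well, which gives $h'T(Y)\le h'T(X+h)=h'T(X)+\|h\|^2$. Holding some of the arguments fixed preserves admissibility.

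LEMMA 3.1. *Admissible maps are continuous. A locally uniformly bounded family of admissible maps is locally equicontinuous.*

PROOF. Let $f$ denote $F$ as a function of one argument. Given $R>0$ and $\|x\|\le R$, choose $y$ among the $2d$ points $\pm2R\sqrt d\,e_a$ so that $y'f(x)\ge2R\|f(x)\|$. By (3.1),
$$R\|f(x)\|\le(y-x)'f(x)\le(y-x)'f(y)\le3R\sqrt d\,\|f(y)\| .$$
Applying this to each argument in turn bounds $F$ on $Q_R=\{X:\max_i\|x_i\|\le R\}$ in terms of finitely many of its values.

Let $K=\sup_{Q_{R+1}}\|F\|$. Take a sample in $Q_R$, one of its points $x$, a unit vector $u$, and $h$ with $0<\|h\|\le1$. Put $t=\|h\|^{1/2}$. The inequality $(tu-h)'\{f(x+tu)-f(x+h)\}\ge0$ gives
$$u'\{f(x+h)-f(x+tu)\}\le2K\|h\|/t=2Kt .$$
Also $u'\{f(x+tu)-f(x)\}\le t$ by (3.1). Therefore $\|f(x+h)-f(x)\|\le(1+2K)\|h\|^{1/2}$. Both assertions follow by changing one argument at a time. □

In the next two lemmas, $v$ is a unit vector and $\gamma\ge0$ is a number such that
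$$v'\{F(X+tv)-F(X)\}\le\gamma t\quad\text{for all }X\text{ and all }t\ge0 . \tag{3.2}$$
For an admissible map one can always take $\gamma=1$. The case $\gamma=0$ will be needed for part (ii).

Given disjoint pairs of indices $(i_l,j_l)$, $1\le l\le p$, and vectors $y_1,\dots,y_p$, let $X[y_l]$ be the sample obtained from $X$ by adding $y_l$ to $x_{i_l}$ and subtracting $y_l$ from $x_{j_l}$, for all $l$ simultaneously.

LEMMA 3.2. *Let $F$ be admissible and satisfy (3.2). Let $\|h_l\|\le\rho$ for all $l$, and let $U_1,\dots,U_p$ be independent and uniform on $[-1,1]$. Then for every $X$,*
$$\big|E\,v'F(X[U_lh_l])-v'F(X)\big|\le\rho\sqrt{8\gamma d}.$$

PROOF. Convolution with a smooth, compactly supported probability density on $\mathbf R^{kd}$ preserves (3.1) and (3.2). By Lemma 3.1 such convolutions approximate $F$ locally uniformly, so we may assume that $F$ is smooth.

Let $D_iF$ be the Jacobian with respect to $x_i$, and let $S_i$ be its symmetric part. By (3.1) and (3.2), at every sample each $S_i$ is nonnegative definite and
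$$\sum_i\operatorname{tr}S_i\le d,\qquad\sum_iv'S_iv\le\gamma . \tag{3.3}$$

Fix $s>0$ and let $\theta_1,\dots,\theta_p$ be independent and uniform on $[0,2\pi]$. Put
$$Y_t=X[\,t(h_l\cos\theta_l+sv\sin\theta_l)\,],\qquad\varphi(t)=E\,v'F(Y_t),$$
and let $A_l=(D_{i_l}F-D_{j_l}F)(Y_t)$. Then
$$\frac{d\varphi}{dt}=\sum_lE\,v'A_l(h_l\cos\theta_l+sv\sin\theta_l).$$
The derivative of $h_l'F(Y_t)$ with respect to $\theta_l$ integrates to zero over a period. So for $t>0$,
$$E\,h_l'A_l(-h_l\sin\theta_l+sv\cos\theta_l)=0 .$$
Adding $1/s$ times each of these identities gives
$$\frac{d\varphi}{dt}=\sum_lE\Big\{\cos\theta_l\,(v'A_lh_l+h_l'A_lv)+\sin\theta_l\,(s\,v'A_lv-s^{-1}h_l'A_lh_l)\Big\}. \tag{3.4}$$
This expression involves only the symmetric part $S_{i_l}-S_{j_l}$ of $A_l$.

Let $S$ be nonnegative definite and $\|h\|\le\rho$. With $\alpha=s\,v'Sv$ and $\beta=s^{-1}h'Sh$ we have $(v'Sh)^2\le\alpha\beta$. Hence
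$$|2\cos\theta\,v'Sh+\sin\theta\,(\alpha-\beta)|\le\sqrt{4\alpha\beta+(\alpha-\beta)^2}=\alpha+\beta\le s\,v'Sv+s^{-1}\rho^2\operatorname{tr}S .$$
Apply this to $S_{i_l}$ and $S_{j_l}$ in (3.4). The pairs are disjoint and all the matrices are evaluated at the same sample $Y_t$, so (3.3) yields
$$|\varphi(1)-\varphi(0)|\le s\gamma+d\rho^2/s .$$

Next, consider the segment $X[h_l\cos\theta_l+rsv\sin\theta_l]$, $0\le r\le1$. The derivative of $v'F$ with respect to $r$ has absolute value at most $s\sum_iv'S_iv\le s\gamma$. Consequently
$$\big|E\,v'F(X[h_l\cos\theta_l])-v'F(X)\big|\le\inf_{s>0}\,(2s\gamma+d\rho^2/s)=\rho\sqrt{8\gamma d}. \tag{3.5}$$

Finally, take independent uniform points on the unit sphere of $\mathbf R^3$, and write the first two coordinates of the $l$th as $(R_l\cos\theta_l,R_l\sin\theta_l)$. Then $0\le R_l\le1$, and $\theta_l$ is uniform and independent of $R_l$. By Archimedes' theorem, $R_l\cos\theta_l$ is uniform on $[-1,1]$. Condition on the $R_l$ and apply (3.5) to the vectors $R_lh_l$. □

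LEMMA 3.3. *Let $F$ be admissible and permutation invariant, and let it satisfy (3.2). Then for every $X$,*
$$|v'F(X)-v'F(\bar x^{[k]})|\le32\sqrt{\gamma d}\,\operatorname{diam}X .$$

PROOF. Assume $k\ge2$ and put $D=\operatorname{diam}X$. Pair two points at maximal distance, remove them, and repeat until at most one point remains. Let $X^*$ be obtained by replacing both members of each pair by their midpoint. Then $X^*$ has mean $\bar x$.

Let $a,b$ be one of the pairs, with midpoint $c$, and let $x$ be any point still present when this pair was chosen. Then
$$\|x-c\|^2=\tfrac12\|x-a\|^2+\tfrac12\|x-b\|^2-\tfrac14\|a-b\|^2\le\tfrac34\|a-b\|^2 .$$
By convexity the same bound holds when $x$ is the midpoint of a later pair. Thus
$$\operatorname{diam}X^*\le\tfrac{\sqrt3}{2}D . \tag{3.6}$$

Put $h_l=(x_{i_l}-x_{j_l})/2$, so that $\|h_l\|\le D/2$. Let $\varepsilon_l$ be independent symmetric random signs, independent of the $U_l$. For every choice of signs, $X^*[\varepsilon_lh_l]$ is a permutation of $X$. Applying Lemma 3.2 at this sample and averaging over the signs gives
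$$\big|E\,v'F(X^*[(\varepsilon_l+U_l)h_l])-v'F(X)\big|\le D\sqrt{2\gamma d}.$$
The variables $\varepsilon_l+U_l$ are independent and uniform on $[-2,2]$. So Lemma 3.2, applied at $X^*$ to the vectors $2h_l$, also gives
$$\big|E\,v'F(X^*[(\varepsilon_l+U_l)h_l])-v'F(X^*)\big|\le2D\sqrt{2\gamma d}.$$
Hence $|v'F(X)-v'F(X^*)|\le3D\sqrt{2\gamma d}$.

Now iterate the step $X\mapsto X^*$. By (3.6) the samples converge to $\bar x^{[k]}$. Since $F$ is continuous,
$$|v'F(X)-v'F(\bar x^{[k]})|\le\frac{3\sqrt2}{1-\sqrt3/2}\,\sqrt{\gamma d}\,D=(12\sqrt2+6\sqrt6)\sqrt{\gamma d}\,D ,$$
and $12\sqrt2+6\sqrt6<32$. □

PROOF OF THEOREM 3.1. (i) Apply Lemma 3.3 to $F=T(\cdot,Z)$, with $\gamma=1$ and every unit vector $v$.

(ii) Assume $m\ge1$, and put $F(Z)=T(X,Z)$ and $g(z)=F(z^{[m]})$. By (3.1),
$$(w-y/t)'\{g(tw)-g(y)\}\ge0,\qquad w,y\in\mathbf R^d,\ t>0 .$$
So if $g(tw)\to q$ along some sequence $t\to\infty$, then
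$$w'g(y)\le w'q\quad\text{for all }y. \tag{3.7}$$

Suppose that none of the functions $\|g(tw_j)\|$ tends to infinity. Then (3.7) shows that each $w_j'g$ is bounded above, and the choice of the $w_j$ implies that $g$ is bounded. Thus, if $g$ is unbounded, both suprema are infinite and $\|g(tw_j)\|\to\infty$ for some $j$.

Suppose now that $\|g\|\le K$, and fix a unit vector $u$. The function $u'g(tu)$ is nondecreasing in $t$, and by (3.7) its limit is $L=\sup_yu'g(y)$. We claim that
$$u'F(Z)\le L\quad\text{for every }Z. \tag{3.8}$$

The maps $F_t(Z)=F(Z+tu)$ are admissible and permutation invariant. Lemma 3.3 with $\gamma=1$ gives
$$\|F_t(Z)\|\le K+32\sqrt d\,\operatorname{diam}Z\quad\text{for all }t.$$
By Lemma 3.1 and the Arzelà–Ascoli theorem, $F_t$ converges locally uniformly along some sequence $t\to\infty$. The limit $F_\infty$ is admissible and permutation invariant. Since $u'F(Z+tu)$ is nondecreasing in $t$,
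$$u'F(Z)\le\lim_{t\to\infty}u'F(Z+tu)=u'F_\infty(Z).$$
The limit in the middle is unchanged when $Z$ is translated along $u$. Hence $F_\infty$ satisfies (3.2) with $v=u$ and $\gamma=0$. Lemma 3.3 now gives
$$u'F_\infty(Z)=u'F_\infty(\bar z^{[m]})=\lim_{t\to\infty}u'g(\bar z+tu)\le L .$$
This proves (3.8), and hence the formula for $\sup_Zu'T(X,Z)$. Subtracting $u'c$ and taking the supremum over $u$ gives $\sup_Z\|F(Z)-c\|=\sup_z\|g(z)-c\|<\infty$.

(iii) By translation equivariance, $T(\bar x^{[k]},Z)-\bar x=T(0^{[k]},Z-\bar x)$. By (ii), the supremum over $Z$ of the norm of this vector is $M(k,m)$. So (i) gives
$$M(k,m)-32\sqrt d\,\operatorname{diam}X\le\sup_Z\|T(X,Z)-\bar x\|\le M(k,m)+32\sqrt d\,\operatorname{diam}X . \tag{3.9}$$
In particular, $T(X,\cdot)$ is unbounded if and only if $M(k,m)=\infty$. For the ABP take $k=n$. For the RBP apply this to each of the finitely many subsamples of size $n-m$, and note that $M(0,n)=\infty$. □

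REMARK 3.1. (i) *The order $\sqrt d$ is optimal.* Let $k>d$, $T=\mathrm{Med}$, $X=(e_1,\dots,e_d,0^{[k-d]})$ and $Z=e^{[k-1]}$, where $e=\sum_ae_a$. Then $T(X,Z)=e$, $T(\bar x^{[k]},Z)=e/k$ and $\operatorname{diam}X\le\sqrt2$. So no constant below $\sqrt{d/2}$ is valid in Theorem 3.1(i) for all sample sizes. The factor 32 is not claimed to be optimal.

(ii) *Permutation invariance cannot be dropped.* For $d=3$ and $n\ge4$, the map $\mathrm{Med}(X)+(x_1-x_2)\times(x_3-x_4)$ is translation equivariant and satisfies (2.1). One replacement breaks it down when $x_3\ne x_4$, but not at a constant sample.

(iii) The cancellation in (3.4) is a real form of the classical Cauchy–Pompeiu computation. Limits at infinity of bounded monotone maps, as in (3.7), are a standard device. Jia (2026, Appendix A.3) applies them to translated profiles in strategyproof aggregation. □

If only sample-free breakdown points are wanted, the hypothesis can be weakened further.

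THEOREM 3.2. *A location estimator has sample-free RBP and ABP under either of the following conditions.*

(a) *There is a finite $\kappa=\kappa_n\ge0$ such that $h'\Delta_{i,h}T_n\ge-\kappa\|h\|^2$ for all samples, all $i$ and all $h$.*

(b) *$T$ is continuous and monotone along the $d(d+1)/2$ vectors $e_a+e_b$, $1\le a\le b\le d$.*

PROOF. (a) The location estimator $X\mapsto(T_n(X)+n\kappa\bar x)/(1+n\kappa)$ satisfies (2.1). Replacing a subsample by copies of its mean leaves the overall mean unchanged. So for $k+m=n$, Theorem 3.1(i) gives
$$\|T(X,Z)-\bar x-T(0^{[k]},Z-\bar x)\|\le32(1+n\kappa)\sqrt d\,\operatorname{diam}X ,$$
where now $X$ has size $k$. Thus the boundedness of $T(X,\cdot)$ does not depend on $X$.

(b) Inequality (3.1) holds when $h$ is a positive multiple of one of the listed vectors. After smoothing as in Lemma 3.2, we have $0\le w'S_iw\le\|w\|^2$ for $w=e_a+e_b$. Hence every entry of $S_i$ lies in $[-1,1]$, and $h'S_ih\ge-d\|h\|^2$ for all $h$. Integrating along segments and removing the smoothing gives (a) with $\kappa=d$. □

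REMARK 3.2. No set of $2d-2$ directions can replace the set in (b). Any such set lies in a union $a^\perp\cup b^\perp$ of two hyperplanes. For $n\ge3$, the continuous location estimator
$$\mathrm{Med}(X)+b\prod_{i<j}(a'x_i-a'x_j)^2$$
is monotone along every direction in this union. One replacement breaks it down when the $a'x_i$ are distinct, but not at a constant sample. In the plane, therefore, the number three in (b) is the least possible. □

**3.2 *A characterization of the breakdown point.*** The breakdown point also controls the size of the estimator. For $J\subset\{1,\dots,n\}$, let $X_J$ be the corresponding subsample and $\bar x_J$ its mean.

THEOREM 3.3. *Let $T_n$ be a directionally monotone location estimator, and let $0\le m<n$.*

(i) *$\mathrm{RBP}>m/n$ if and only if there is a finite $M$ such that*
$$\|T(X)-\bar x_J\|\le M+32\sqrt d\,\operatorname{diam}X_J \tag{3.10}$$
*for every sample $X$ of size $n$ and every $J$ with $|J|=n-m$. The least such $M$ is $M(n-m,m)$.*

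(ii) *If $T_n$ is also scale equivariant, then $\mathrm{RBP}>m/n$ if and only if $T(0^{[n-m]},w_j^{[m]})=0$ for $j=0,\dots,d$. In that case (3.10) holds with $M=0$.*

PROOF. (i) By Theorem 3.1(ii), $M(n-m,m)=\sup_Z\|T(0^{[n-m]},Z)\|$, which is nondecreasing in $m$. So $\mathrm{RBP}>m/n$ if and only if $M(n-m,m)<\infty$. By (3.9), inequality (3.10) holds with $M=M(n-m,m)$. Taking $X_J=0^{[n-m]}$ shows that no smaller $M$ works.

(ii) Under scale equivariance, $M(n-m,m)$ is either $0$ or $\infty$. By Theorem 3.1(ii), it is infinite exactly when one of the $d+1$ listed values is nonzero. □

REMARK 3.3. (i) Theorem 3.3 takes the place of the order statistic bounds in Zuo (2000, Theorem 3.2). In the scale equivariant case those bounds put $T(X)$ in the convex hull of $X$. They cannot extend to the present class, since $\mathrm{Med}(e_1,e_2,e_3)=0$.

(ii) With $M=0$, inequality (3.10) is the resilient averaging property of Farhadkhani *et al.* (2022), who verify it separately for several aggregation rules. For scale equivariant, directionally monotone location estimators it follows, with coefficient $32\sqrt d$, from $d+1$ evaluations. □

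## 4. Tail Behavior of Directionally Monotone Location Estimators

Jurečková (1981) assessed an estimator by comparing its tail probability with that of one observation, at a fixed sample size. He *et al.* (1990), Kušnier and Mizera (2001) and Zuo (2000, 2003) related such comparisons to breakdown. We give a counterpart for directionally monotone estimators, with tails measured by the norm.

Let $\xi_1,\dots,\xi_n$ be independent copies of a random vector $\xi$, with the location parameter taken to be zero. Put $H(a)=P(\|\xi\|>a)$, and assume $H(a)>0$ for all $a$. Consider the condition
$$\liminf_{a\to\infty}\frac{P(\xi/a\in O)}{H(a)}>0\quad\text{for every nonempty open }O\subset\mathbf R^d. \tag{4.1}$$
It holds, for example, for all nondegenerate multivariate $t$ distributions.

THEOREM 4.1. *Let $T_n$ be a scale equivariant, directionally monotone location estimator with $\mathrm{RBP}=m/n$, and put $c_d=1+64\sqrt d$. Then for all $a>0$,*
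$$P(\|T_n\|>a)\le\binom nmH(a/c_d)^m .$$
*If (4.1) holds, then $P(\|T_n\|>a)/H(a)^m$ stays between two positive constants as $a\to\infty$, and so*
$$\lim_{a\to\infty}\frac{-\ln P(\|T_n\|>a)}{-\ln P(\|\xi\|>a)}=m .$$

PROOF. Suppose fewer than $m$ observations have norm above $a/c_d$. Then $n-m+1$ observations lie in the ball of radius $a/c_d$ about the origin. Theorem 3.3(ii), with $m-1$ in place of $m$, gives $\|T_n\|\le a$. A union bound proves the first assertion.

Under (4.1), the choice $O=\{x:\|x\|>c_d\}$ shows that $H(a/c_d)/H(a)$ is bounded for large $a$. This gives the upper constant.

Since $M(n-m,m)=\infty$, there is a $z$ with $\|T(0^{[n-m]},z^{[m]})\|>1$. By Lemma 3.1 there are open neighborhoods $O_0$ of $0$ and $O_1$ of $z$ such that $\|T\|>1$ on $O_0^{\,n-m}\times O_1^{\,m}$. Scale equivariance gives
$$P(\|T_n\|>a)\ge P(\xi/a\in O_0)^{n-m}\,P(\xi/a\in O_1)^m .$$
The first factor tends to one. By (4.1), the second is eventually at least a positive multiple of $H(a)^m$. □

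## 5. Directional Monotonicity, Equivariance and High Breakdown Points

Zuo (2000, Section 5.2) asked whether, for $d\ge2$, a projection monotone estimator can be affine equivariant and have the best breakdown point. Theorem 2.1 shows that it cannot. Under directional monotonicity the answer depends on the group of transformations, as the preceding results show when combined with known facts.

THEOREM 5.1. *Let $d\ge2$.*

(i) *The sample mean is the only affine equivariant, directionally monotone location estimator.*

(ii) *The orthomedian is directionally monotone, rigid-body equivariant and scale equivariant. At every sample it has $\mathrm{RBP}=\lfloor(n+1)/2\rfloor/n$ and $\mathrm{ABP}=1/2$.*

PROOF. (i) The mean has these properties. Conversely, any such $T$ is continuous by Lemma 3.1, so the identity $T(AX+b)=AT(X)+b$ extends to singular matrices $A$. For $d\ge2$ and fixed $n$, the mean is the only permutation invariant estimator, defined on all samples, that satisfies this identity for all $A$ and $b$ (Obenchain, 1971; Dudley, 2006, Theorem 4(a)).

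(ii) Directional monotonicity was shown in Example 2.1, and the equivariances follow from the formula given there. For this estimator $T(0^{[k]},z^{[m]})$ equals $0$, $z/2$ or $z$ according as $m<k$, $m=k$ or $m>k$. Now apply Theorem 3.1(iii). □

REMARK 5.1. The RBP in part (ii) is the largest possible for a translation equivariant estimator (Lopuhaä and Rousseeuw, 1991). Thus Theorem 3.1 covers estimators with maximal breakdown point in every dimension. □
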